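# The Price of Linearizing the Variation of Information: Sharp Constants for Cusum Statistics of Community Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Online detectors of a change in community structure use two kinds of statistics: the variation of information ($\mathcal{VI}$) between two clusterings, and functions of window sums. We ask how closely a norm of window sums can follow $\mathcal{VI}$, and we determine the answer up to an additive constant. For clusterings of $N$ nodes into at most $K$ communities, put $\Lambda=\log_2\min\{K,\sqrt N\}$. The least multiplicative distortion with which an $\ell_1$ distance can represent $\mathcal{VI}$ is $\Lambda+O(1)$. For a squared Hilbert distance, that is, a kernel statistic, it is $(2-\sqrt2)\Lambda+O(1)$. For $K$ communities of equal size, both optima are $\frac12\log_2\min\{K,N/K\}+O(1)$. The statistics attaining these bounds are explicit functions of the contingency table. No spectral gap argument can give the $\ell_1$ lower bound. We prove it by constructing, for any Boolean function of small total influence, two random refinements of one clustering whose values under that function have at most a negligible positive correlation.

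*AMS (2000) subject classification.* Primary 62H30, 46B85; Secondary 94A17, 62L10.
*Keywords and phrases.* Variation of information, Change-point detection, Metric embedding, Negative type, Antithetic coupling.

## 1 Introduction

A sequence of networks with community structure gives rise to a sequence of clusterings of one set of nodes. To monitor it, one has to measure how far the recent clusterings have moved from the earlier ones. The online algorithms of Hwang et al. (2022) draw on two kinds of measurement.

1. *Information theoretic statistics.* Two of their algorithms compare estimated clusterings by the variation of information of Meilă (2007). This metric expresses a change in bits, but it compares only two clusterings at a time.
2. *Window sums.* Their third algorithm adds up Bethe Hessian matrices over a moving window. More generally, one can attach a vector to each layer and compare the averages over two windows. Cusum, kernel and energy methods work in this way (Harchaoui et al., 2009; Matteson and James, 2014).

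It would be convenient to have both at once: a vector for each clustering, such that the distance between two vectors is the $\mathcal{VI}$ between the clusterings.

An exact representation does not exist. Jakobsen (2014) showed that mutual information matrices need not be positive semidefinite, which implies that $\mathcal{VI}$ is neither a squared Hilbert distance nor an $\ell_1$ distance. Hutter (2025) proved related impossibility results for the algorithmic information distance, and Hou (2026) treats the powers of that distance. Particular measures of agreement between clusterings are compared with each other in Meilă (2012) and Gates (2025). To our knowledge, the error of the best possible representation has not been determined, even in order of magnitude.

*The question of this paper is by what factor a norm of window sums must misjudge the variation of information.* We obtain three results.

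- (a) We determine the optimal factor up to an additive constant, uniformly in $N$ and $K$. The leading coefficient is $1$ for $\ell_1$ statistics, $2-\sqrt2$ for kernel statistics, and $\frac12$ for either kind when community sizes are equal.
- (b) We construct statistics that attain these bounds. For equal sizes, the main term is the squared Frobenius distance between expected Bethe Hessian matrices.
- (c) We show that $\ell_1$ statistics saturate at two bits. If such a statistic never exceeds $\mathcal{VI}$, then its average response to a complete random reshuffle of the communities is at most $2+o(1)$, although the $\mathcal{VI}$ of the reshuffle tends to infinity.

Several ingredients are borrowed. The constructions use min-wise hashing (Broder, 1997) and its relation to $\ell_1$ (Charikar, 2002). They compare clusterings node by node, as do Gates et al. (2019). The Hilbert space lower bounds follow the Poincaré inequality method (Linial et al., 1995; Khot and Naor, 2006). Noise operators that identify labels in pairs appear in hardness of approximation (Dinur et al., 2009; Braverman et al., 2021). The idea of passing from a point to an independent copy through a midpoint, and then using the triangle inequality, is due in Gaussian space to Kindler and O'Donnell (2012). Independent clusterings have no nearby midpoint, and our main technical contribution, Theorem 2, supplies a substitute.

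Section 2 fixes the definitions, and Section 3 constructs the statistics. Section 4 states the theorems, and Section 5 illustrates the constants by exact examples. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2 Background and Preliminaries

*2.1. Clusterings.* A clustering is a partition of $[N]=\{1,\dots,N\}$ into nonempty communities. For $N\ge K\ge2$, let $\Pi_{N,K}$ be the set of clusterings with at most $K$ communities. If $K$ is a proper divisor of $N$, let $\Pi^=_{N,K}$ be the set of clusterings with $K$ communities of size $N/K$. The latter corresponds to Condition (G) of Hwang et al. (2022).

*2.2. Notations.* We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm. Put
$$\Lambda=\log\min\{K,\sqrt N\},\qquad \Lambda^==\log\min\{K,N/K\}.$$
The average of a quantity over the nodes $v\in[N]$ is denoted by $\langle\cdot\rangle$. The community of $\xi$ containing $v$ is $\xi(v)$. For two clusterings $\xi$ and $\eta$, the sets $\xi(v)\cap\eta(v)$ are called *cells*, and we define
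$$\alpha_v=\frac{|\xi(v)\cap\eta(v)|}{|\xi(v)|},\quad \beta_v=\frac{|\xi(v)\cap\eta(v)|}{|\eta(v)|},\quad s_v=\sqrt{\alpha_v\beta_v},\quad J_v=1-\frac{|\xi(v)\cap\eta(v)|}{|\xi(v)\cup\eta(v)|}.$$
These satisfy
$$1-s_v\le\max\{1-\alpha_v,1-\beta_v\}\le J_v\le(1-\alpha_v)+(1-\beta_v).\tag{2.1}$$

*2.3. Background on Information Theory.* We regard a clustering as the random variable that records the community of a uniform node. Entropy in bits is denoted by $H$, and $h(x)=H(x,1-x)$.

**Definition 1.** The variation of information is
$$\mathcal{VI}(\xi,\eta)=H(\eta\mid\xi)+H(\xi\mid\eta)=\langle\log(1/\alpha)\rangle+\langle\log(1/\beta)\rangle .$$

*2.4. Linear Statistics and Distortion.* Let $\Pi$ be one of the two classes of Section 2.1.

**Definition 2.** A function $\psi$ on $\Pi\times\Pi$ is of *$\ell_1$ type* if $\psi(\xi,\eta)=\|\Phi(\xi)-\Phi(\eta)\|_1$ for some vector-valued map $\Phi$. It is of *Hilbert type* if $\psi(\xi,\eta)=\|\Phi(\xi)-\Phi(\eta)\|_2^2$ for some $\Phi$.

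The dimension of $\Phi$ is unrestricted, and a function of Hilbert type need not satisfy the triangle inequality. Both classes are closed convex cones. The functions of $\ell_1$ type are exactly those of the form
$$\psi(\xi,\eta)=\sum_{A\subseteq\Pi}\gamma_A|\mathbf 1_A(\xi)-\mathbf 1_A(\eta)|,\qquad\gamma_A\ge0\tag{2.2}$$
(Deza and Laurent, 1997). In particular, they are also of Hilbert type.

**Definition 3.** $D_1(\Pi)$ is the least $D$ for which some $\psi$ of $\ell_1$ type satisfies $\mathcal{VI}\le\psi\le D\cdot\mathcal{VI}$ on $\Pi\times\Pi$. The number $D_2(\Pi)$ is defined in the same way with $\psi$ of Hilbert type.

## 3 Linear Proxies for the Variation of Information

*3.1. Three Building Blocks.* For $0\le x\le1$, let
$$\phi(x)=\sum_{j\ge1}\frac{1-(1-x)^j}{j(j+1)}=\frac{x}{1-x}\ln\frac1x ,$$
with $\phi(0)=0$ and $\phi(1)=1$. This function is increasing and concave, and $\phi(x)\ge\max\{x,x\ln(1/x)\}$. Define
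$$\psi_J=\langle J\rangle,\qquad\psi_C=\langle1-s\rangle,\qquad\rho=\langle\phi(J)\rangle .$$
The first two are the Jaccard and cosine dissimilarities between the old and the new community of a node, averaged over the nodes. The third corrects their response to very small changes. Our proxies are
$$\psi_1=2\Lambda\psi_J+9\rho,\qquad\psi_2=2\Lambda\psi_C+9\rho,\qquad\psi_==2\Lambda^=\psi_C+9\rho .\tag{3.1}$$

*3.2. The Window Statistic.* By Lemma 1 below, $\psi_2$ is of Hilbert type, with some feature map $\Phi$. The next procedure returns the squared distance between the averages of $\Phi$ over two windows, without constructing $\Phi$.

---

**Algorithm 1** Cusum statistic for clusterings.

**Input:** Clusterings $\xi_t\in\Pi_{N,K}$ for the layers $t$ in an old window $O$ and a recent window $R$.

1. For each pair $t,t'\in O\cup R$, compute $\psi_2(\xi_t,\xi_{t'})$ from the contingency table.
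2. For $S,S'\in\{O,R\}$, let $\bar\psi(S,S')$ be the average of these values over $S\times S'$.
3. **Return** $\bar\psi(O,R)-\frac12\bar\psi(O,O)-\frac12\bar\psi(R,R)$.

---

REMARK 1. Each proxy is a sum over at most $N$ cells. One evaluation takes $O(N)$ operations, as does one evaluation of $\mathcal{VI}$.

REMARK 2. If the clustering is $\xi$ throughout $O$ and $\eta$ throughout $R$, the output is $\psi_2(\xi,\eta)$. The same holds for the window statistic of any other feature map. Hence the lower bounds below apply to every such statistic.

## 4 Theoretical Results

*4.1. The Main Result.*

**THEOREM 1.** *There is an absolute constant $C$ such that the following hold for all $N\ge K\ge2$.*

*(a)* $\ \Lambda-C\le D_1(\Pi_{N,K})\le\Lambda+7$.

*(b)* $\ (2-\sqrt2)\Lambda-2\le D_2(\Pi_{N,K})\le(2-\sqrt2)\Lambda+7$.

*(c) If $K$ is a proper divisor of $N$, then*
$$\tfrac12\Lambda^=-1\le D_2(\Pi^=_{N,K})\le D_1(\Pi^=_{N,K})\le\tfrac12\Lambda^=+7 .$$

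*The three upper bounds are achieved by $\psi_1$, $\psi_2$ and $\psi_=$, respectively.*

Thus the distortion stays bounded as $N\to\infty$ with $K$ fixed. At the other extreme $K=N$, the space of all partitions of $[N]$ has $\ell_1$ distortion $\frac12\log N+O(1)$.

The proof of (c) also rules out kernels such as $\exp(-\lambda\,\mathcal{VI}^{\,p})$ with $\lambda,p>0$. This is a counterpart for clusterings of the results on powers of information distance mentioned in Section 1.

**COROLLARY 1.** *Let $k:[0,\infty)\to\mathbb R$ be continuous. If $k(\mathcal{VI}(\xi,\eta))$ is a positive semidefinite kernel on every $\Pi^=_{N,K}$, then $k$ is constant.*

*4.2. Results for the Upper Bounds.*

**Lemma 1.** *The functions $\psi_J$ and $\rho$ are of $\ell_1$ type. The function $\psi_C$ is of Hilbert type, and its restriction to $\Pi^=_{N,K}$ is of $\ell_1$ type.*

**Lemma 2.** *For any two clusterings,*
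$$\psi_J\le\tfrac12\mathcal{VI},\qquad\psi_C\le(1-2^{-1/2})\,\mathcal{VI},\qquad\rho\le(\ln2)\,\mathcal{VI}.$$
*On $\Pi^=_{N,K}$ we also have $\psi_C\le\frac14\mathcal{VI}$.*

**Lemma 3.** *On $\Pi_{N,K}$ we have $\mathcal{VI}\le2\Lambda\psi_C+9\rho$. On $\Pi^=_{N,K}$ the same holds with $\Lambda^=$ in place of $\Lambda$.*

Since $\psi_C\le\psi_J$ by (2.1), and $9\ln2<7$, these lemmas give all the upper bounds in Theorem 1. Their proofs are in Appendix A.

*4.3. Results for the Lower Bounds.*

*4.3.1. Random Clusterings.* Let $q$ be even. A *pairing* of $[q]$ is an involution $\pi$ without fixed points. For $x\in[q]^n$, let $x/\pi$ be the sequence of unordered pairs $\{x_j,\pi x_j\}$. Throughout, $X$ is uniform on $[q]^n$, the pairing $\pi$ is independent of $X$, and $(X',\pi')$ is an independent copy of $(X,\pi)$. Unless stated otherwise, $\pi$ is uniform among all pairings.

Assume $\Lambda\ge2$, and set
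$$m=\lfloor\Lambda\rfloor,\qquad q=2^m,\qquad n=q^2 .\tag{4.1}$$
Then $q\le K$ and $n\le N$. Divide $[N]$ into $n$ nonempty groups, each of size at most $2N/n$. Let $\xi_x$ be the clustering obtained by giving the label $x_j$ to every node of group $j$. Let $\xi_{x/\pi}$ be obtained from $\xi_x$ by merging communities whose labels are paired. Both belong to $\Pi_{N,K}$.

**Lemma 4.** *In this setting:*

*(i) $\mathcal{VI}(\xi_x,\xi_{x/\pi})\le1$ and $\mathcal{VI}(\xi_x,\xi_{x'})\le2m$ for all $x,x',\pi$.*

*(ii) Both $\mathbb E\,\mathcal{VI}(\xi_X,\xi_{X'})$ and $\mathbb E\,\mathcal{VI}(\xi_{X/\pi},\xi_{X'/\pi'})$ are at least $2m-4$.*

*(iii) If $x$ and $x'$ differ in one coordinate, then $\mathcal{VI}(\xi_x,\xi_{x'})\le12m/n$.*

*4.3.2. Hilbert Type.* The lower bounds in (b) and (c) follow from one spectral estimate.

**Lemma 5.** *Let $q$ be even and $n\ge1$. Let $\pi$ be any random pairing such that $\pi c$ is uniform on $[q]\setminus\{c\}$ for every $c$. If $f$ maps $[q]^n$ into a Hilbert space and $\mathbb Ef(X)=0$, then*
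$$\mathbb E\big\|\mathbb E[f(X)\mid\pi,X/\pi]\big\|^2\le\tfrac12\,\mathbb E\|f(X)\|^2 .$$

*4.3.3. $\ell_1$ Type.* By the upper bound in (b), an argument valid for all functions of Hilbert type cannot prove (a). We would like two refinements of $\xi_{X/\pi}$ that are independent of each other. This is impossible, because they are within two bits of each other in $\mathcal{VI}$. The next theorem shows that they can nevertheless be decorrelated as seen by one prescribed function.

For $f:[q]^n\to\{0,1\}$, define the total influence
$$\operatorname{Inf}(f)=\sum_{j=1}^n\mathbb P\big(f(X)\ne f(X^{(j)})\big),$$
where $X^{(j)}$ is $X$ with coordinate $j$ resampled independently.

**THEOREM 2.** *There is an absolute constant $q_0$ with the following property. Let $q\ge q_0$ be even, let $n\le q^2$, and let $f:[q]^n\to\{0,1\}$. Then there is a function $Y$ of $(X,\pi)$, with values in $[q]^n$, such that $Y/\pi=X/\pi$, the pair $(Y,\pi)$ has the same law as $(X,\pi)$, and*
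$$\operatorname{Cov}\big(f(X),f(Y)\big)\le4\big(1+\operatorname{Inf}(f)\big)q^{-1/20}.$$

Lemma 4(iii) keeps the relevant influences of order at most $\log q$. This leads to the saturation property, from which the lower bound in (a) follows.

**THEOREM 3.** *Let $m,q,n$ be as in (4.1), with $q\ge q_0$. If $\psi$ is of $\ell_1$ type and $\psi\le\mathcal{VI}$ on $\Pi_{N,K}$, then*
$$\mathbb E\,\psi(\xi_X,\xi_{X'})\le2+108\,m^2\,2^{-m/40}.$$

The proofs for this subsection, and that of Corollary 1, are in Appendix B.

## 5 Examples

*5.1. The Extremal Changes.* Start from $K$ communities of equal size, where $K$ is even and $K^2$ divides $N$. Table 1 gives exact values for three changes. The last one is the change considered in Lemma 5 of Hwang et al. (2022).

Table 1: Exact responses to three changes

| Change | $\mathcal{VI}$ | $\psi_J$ | $\psi_C$ |
|---|---|---|---|
| Communities are merged in pairs | $1$ | $1/2$ | $1-2^{-1/2}$ |
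| Paired communities exchange half of their nodes | $2$ | $2/3$ | $1/2$ |
| Each community is spread evenly over all $K$ | $2\log K$ | $1-\frac1{2K-1}$ | $1-\frac1K$ |

Comparing the first row with the third gives the coefficients $1$ and $2-\sqrt2$. Equal sizes exclude the first row, and comparing the second with the third gives $\frac12$. Theorem 1 says that no other statistic improves these coefficients.

*5.2. The Bethe Hessian.* Consider a block model with $K$ equal communities, edge probability $a/N$ within communities, and edge probability $b/N$ between them. Let $\bar{\mathbf H}_r(\xi)$ be the expectation of the Bethe Hessian $(r^2-1)\mathbf I+\mathbf D-r\mathbf A$ under the clustering $\xi$, where $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices. The expected degrees do not depend on $\xi$, so
$$\|\bar{\mathbf H}_r(\xi)-\bar{\mathbf H}_r(\eta)\|_F^2=\frac{r^2(a-b)^2}{N^2}\sum_v|\xi(v)\triangle\eta(v)|=\frac{2r^2(a-b)^2}{K}\,\psi_C(\xi,\eta).$$
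Up to scale, this is the main term of $\psi_=$.

The term $\rho$ cannot be dropped. Exchanging two nodes gives $\psi_C\le4/N$ and $\mathcal{VI}\ge(4/N)\log(N/K)$. Together with the second row of Table 1, this shows that $\psi_C$ alone has distortion at least $\frac14\log(N/K)$, which is unbounded for fixed $K$.

## 6 Conclusion

We have found, up to an additive constant, the smallest distortion with which $\ell_1$ and kernel statistics can represent the variation of information. The two kinds are equally accurate for equal community sizes. When sizes may vary, kernels are better by a factor that tends to $1+1/\sqrt2$.

These results concern the worst-case size assigned to a change, and they do not bound the power of a test in a particular network model. The constant $C$ produced by our proof of Theorem 1(a) is large, and the exact additive terms remain open. So does the leading coefficient for statistics of the form $\|\Phi(\xi)-\Phi(\eta)\|_p^p$ with $1<p<2$.

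## Appendix A: Proofs of the Upper Bounds

*A.1. Proof of Lemma 1.* Fix $v$ and $j$, and take $j$ independent uniform orderings of $[N]$. Assign to $\xi$ the $j$-tuple consisting of the first element of $\xi(v)$ in each ordering. The tuples of $\xi$ and $\eta$ differ with probability $1-(1-J_v)^j$. For fixed orderings, the indicator that they differ is half the $\ell_1$ distance between the corresponding coordinate vectors. Hence $1-(1-J_v)^j$ is of $\ell_1$ type. Both $\psi_J$ and $\rho$ are convergent nonnegative combinations of these functions.

Next,
$$1-s_v=\frac12\left\|\frac{\mathbf 1_{\xi(v)}}{\sqrt{|\xi(v)|}}-\frac{\mathbf 1_{\eta(v)}}{\sqrt{|\eta(v)|}}\right\|_2^2 .$$
On $\Pi^=_{N,K}$ this equals $\frac K{2N}\|\mathbf 1_{\xi(v)}-\mathbf 1_{\eta(v)}\|_1$. Averaging over $v$ finishes the proof. ∎

*A.2. Proof of Lemma 2.* We first show that every probability vector $p$ satisfies
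$$1-\sum_ip_i^{1+t}\le(1-2^{-t})H(p)\qquad\text{for }t\in\{\tfrac12,1\}.\tag{A.1}$$
The case $t=1$ is known; see Harremoës and Topsøe (2001).

Splitting an atom of mass $\mu$ in proportions $x$ and $1-x$ increases $H$ by $\mu h(x)$. It increases the left side of (A.1) by $\mu^{1+t}(1-x^{1+t}-(1-x)^{1+t})$. By induction on the number of atoms, it suffices to prove that
$$g(x)=(1-2^{-t})h(x)-1+x^{1+t}+(1-x)^{1+t}\ge0\quad\text{on }[0,\tfrac12].$$
We have $g(0)=g(\frac12)=g'(\frac12)=0$ and
$$x(1-x)g''(x)=t(1+t)\big[x^t(1-x)+x(1-x)^t\big]-\frac{1-2^{-t}}{\ln2}.$$
The bracket equals $2x(1-x)$ for $t=1$ and $\sqrt{x(1-x)}\,(\sqrt x+\sqrt{1-x})$ for $t=\frac12$. Both expressions increase on $[0,\frac12]$. So, for some $x_0$, the function $g$ is concave on $[0,x_0]$ and convex on $[x_0,\frac12]$. On the second interval, $g$ lies above its tangent at $\frac12$, which is zero. On the first, it is concave with nonnegative endpoint values. This proves (A.1).

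Apply (A.1) to the proportions in which $\eta$ divides a community of $\xi$, and average with weights equal to the community sizes. This gives
$$\langle1-\alpha^t\rangle\le(1-2^{-t})H(\eta\mid\xi),$$
and likewise for $\beta$. The bound on $\psi_J$ follows from (2.1) with $t=1$. The bound on $\psi_C$ follows with $t=\frac12$ from $1-\sqrt{\alpha\beta}\le(1-\sqrt\alpha)+(1-\sqrt\beta)$. On $\Pi^=_{N,K}$ we have $\alpha=\beta=s$, so $\psi_C\le\frac12H(\eta\mid\xi)=\frac14\mathcal{VI}$.

Finally, (2.1) and the concavity and monotonicity of $\phi$ give $\phi(J)\le\phi(1-\alpha)+\phi(1-\beta)$. For a probability vector $p$ with positive entries,
$$\sum_ip_i\phi(1-p_i)=\sum_i(1-p_i)\ln\frac1{1-p_i}=\sum_ip_i\ln\frac1{\prod_{j\ne i}(1-p_j)}\le\sum_ip_i\ln\frac1{p_i},$$
because $\prod_{j\ne i}(1-p_j)\ge1-\sum_{j\ne i}p_j=p_i$. This is the inequality between extropy and entropy of Lad et al. (2015). Averaging over communities as before gives $\rho\le(\ln2)\mathcal{VI}$. ∎

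*A.3. Proof of Lemma 3.* Let $\kappa=2^\Lambda$, or $\kappa=2^{\Lambda^=}$ in the case of equal sizes. Let
$$M=\{v:\min(\alpha_v,\beta_v)\le\tfrac12\}.$$
This is a union of cells. On $M$ we have $\phi(J_v)\ge\phi(\frac12)=\ln2$, so $|M|\le N\rho/\ln2$.

For $v\in M$, let $\tilde s_v$ be the quantity $s_v$ computed for the restrictions of $\xi$ and $\eta$ to $M$. Then $s_v\le\tilde s_v\le1$. For a community $B$ of either clustering, put $x_B=|B\cap M|/|B|$. The set $B\setminus M$ is either empty or a single cell containing more than half of $B$. Splitting the logarithms in Definition 1 accordingly gives the identity
$$(N\ln2)\,\mathcal{VI}=2\sum_{v\in M}\ln\frac1{\tilde s_v}+(\ln 2)\sum_{B\in\xi}|B|\,h(x_B)+(\ln 2)\sum_{B\in\eta}|B|\,h(x_B).\tag{A.2}$$

Consider the last two sums. If $x_B=1$, then $h(x_B)=0$. Otherwise $x_B<\frac12$, and (2.1) gives $J_v\ge x_B$ for every $v\in B$. Since
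$$(\ln2)h(x)\le x\ln(1/x)+x\le2\phi(x),$$
each of the last two terms of (A.2) is at most $2N\rho$.

For the first sum, we claim that
$$\sum_{v\in M}1/\tilde s_v\le\kappa|M|.\tag{A.3}$$
A cell $B\cap B'\subseteq M$ contributes $\sqrt{|B\cap M|\,|B'\cap M|}$ to the left side. There are at most $\min\{K^2,N\}$ cells, so the Cauchy–Schwarz inequality bounds the total by $\min\{K,\sqrt N\}\,|M|$. For equal sizes we also have $1/\tilde s_v\le1/s_v\le N/K$. This proves (A.3) in both cases.

For $0<z\le1$, the inequality $\ln y\le y/e$ gives
$$\ln\frac1z=(1-z)\ln\kappa+z\ln\frac1z+(1-z)\ln\frac1{\kappa z}\le(1-z)\ln\kappa+\frac1e+\frac1{e\kappa z}.$$
Take $z=\tilde s_v$ and use (A.3). The first term of (A.2) is then at most $2N\psi_C\ln\kappa+4|M|/e$. Therefore
$$\mathcal{VI}\le2\psi_C\log\kappa+\frac1{\ln2}\Big(4+\frac4{e\ln2}\Big)\rho ,$$
and the coefficient of $\rho$ is less than $9$. ∎

## Appendix B: Proofs of the Lower Bounds

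We use the following consequence of Jensen's inequality. For a random probability vector $p$,
$$\mathbb EH(p)\ge-\log\mathbb E\sum_ip_i^2 .\tag{B.1}$$

*B.1. Proof of Lemma 4.* (i) The clustering $\xi_x$ refines $\xi_{x/\pi}$ and divides each of its communities into at most two parts. This gives the first bound. The second follows from $H(\xi_x)\le m$.

(ii) Two independent uniform nodes lie in the same group with probability at most $2/n$. Hence they lie in the same cell of $(\xi_X,\xi_{X'})$ with probability at most $2/n+1/q^2=3/q^2$. By (B.1) and the identity $\mathcal{VI}(\xi,\eta)=2H(\xi,\eta)-H(\xi)-H(\eta)$,
$$\mathbb E\,\mathcal{VI}(\xi_X,\xi_{X'})\ge2(2m-\log3)-2m\ge2m-4 .$$
The merged clustering is generated in the same way from $q/2$ uniform labels. For it, the collision probability is at most $6/q^2$, and the bound is $2(2m-\log6)-2(m-1)\ge2m-4$.

(iii) Let $w\le2/n$ be the fraction of nodes in the affected group. The community of a node in either clustering is determined by its community in the other and by whether it lies in that group. So
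$$\mathcal{VI}\le2h(w)\le2w\log(e/w)\le4(2m+1)/n\le12m/n .\qquad∎$$

*B.2. Proof of Lemma 5.* It suffices to treat real-valued $f$. On functions on $[q]$, let $P_\pi u(c)=\frac12(u(c)+u(\pi c))$. This is an orthogonal projection that fixes the constants and preserves their orthogonal complement $V$. By the assumption on $\pi$, the operator $\mathbb EP_\pi$ acts on $V$ as the scalar $\frac12(1-\frac1{q-1})\le\frac12$.

The conditional expectation in the lemma is $(P_\pi^{\otimes n}f)(X)$. The functions of mean zero form the orthogonal sum of the invariant subspaces $V^{\otimes S}$, over nonempty $S\subseteq[n]$. On each of them, $P_\pi^{\otimes S}\preceq P_\pi\otimes I\otimes\dots\otimes I$, and the expectation of the right side is at most $\frac12I$. Since $P_\pi^{\otimes n}$ is a projection, the claim follows. ∎

*B.3. The Lower Bound in Theorem 1(b).* The bound is trivial if $\Lambda<2$. Otherwise, suppose that $\mathcal{VI}\le\psi\le D\cdot\mathcal{VI}$, where $\psi$ is of Hilbert type with feature map $\Phi$. Let $U=\Phi(\xi_X)$ and $W=\Phi(\xi_{X/\pi})$. Write $\sigma_U^2=\mathbb E\|U-\mathbb EU\|^2$, and define $\sigma_W^2$ similarly.

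By Lemma 4(ii), both variances are at least $m-2$. Since $W$ is a function of $(\pi,X/\pi)$, Lemma 5 and the Cauchy–Schwarz inequality bound the expected inner product of $U-\mathbb EU$ and $W-\mathbb EW$ by $2^{-1/2}\sigma_U\sigma_W$. Using Lemma 4(i),
$$D\ge\mathbb E\|U-W\|^2\ge\sigma_U^2+\sigma_W^2-\sqrt2\,\sigma_U\sigma_W\ge(1-2^{-1/2})(\sigma_U^2+\sigma_W^2)\ge(2-\sqrt2)(m-2).$$
As $m>\Lambda-1$ and $3(2-\sqrt2)<2$, the bound follows. ∎

*B.4. The Lower Bound in Theorem 1(c), and Corollary 1.* In this subsection take $m=\lfloor\Lambda^=\rfloor\ge1$, $q=2^m\le K$ and $n=N/K\ge q$. Identify $[q]$ with $\mathbb F_2^m$.

Keep $K-q$ communities fixed, and identify the remaining nodes with $[n]\times\mathbb F_2^m$. For $x\in[q]^n$, let $\zeta_x$ give the label $y+x_j$ to the node $(j,y)$. Each label is used $n$ times, so $\zeta_x\in\Pi^=_{N,K}$. If $\hat H(z)$ denotes the entropy of the empirical distribution of $z_1,\dots,z_n$, then
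$$\mathcal{VI}(\zeta_x,\zeta_{x'})=\frac{2q}K\hat H(x+x').$$

Let $\pi$ be translation by a uniform nonzero vector. Let $Z$ be a conditionally independent copy of $X$ given $(\pi,X/\pi)$. The coordinates of $X+Z$ take at most two values, so $\hat H(X+Z)\le1$. By (B.1),
$$\mathbb E\hat H(X+X')\ge-\log(1/n+1/q)\ge m-1 .$$

Let $\psi$ be of Hilbert type with feature map $\Phi$, and put $f(x)=\Phi(\zeta_x)-\mathbb E\Phi(\zeta_X)$. Lemma 5 gives
$$\mathbb E\psi(\zeta_X,\zeta_Z)=2\mathbb E\|f(X)\|^2-2\mathbb E\big\|\mathbb E[f(X)\mid\pi,X/\pi]\big\|^2\ge\mathbb E\|f(X)\|^2=\tfrac12\mathbb E\psi(\zeta_X,\zeta_{X'}).\tag{B.2}$$
If $\mathcal{VI}\le\psi\le D\cdot\mathcal{VI}$, it follows that $D\ge\frac12(m-1)\ge\frac12\Lambda^=-1$.

For Corollary 1, note that $\psi=2k(0)-2k(\mathcal{VI})$ is of Hilbert type. Fix $t>0$, and use the construction above with $n=q=2^m$, $K=\lceil2mq/t\rceil$ and $N=Kq$. Let $m\to\infty$. Then $\mathcal{VI}(\zeta_X,\zeta_Z)\le t/m\to0$. The variable $\mathcal{VI}(\zeta_X,\zeta_{X'})$ is at most $t$ and its mean tends to $t$, so it tends to $t$ in probability. Passing to the limit in (B.2), and using $\psi\ge0$, gives $0\ge k(0)-k(t)\ge0$. ∎

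*B.5. Proof of Theorem 2.* Write $\mathcal I=\operatorname{Inf}(f)$, and set
$$\delta=q^{-1/10},\qquad\tau=q^{-1/5},\qquad L=\lceil q^{1/2}\rceil .$$
For functions on $[q]$, the average $\operatorname{avg}$ and all norms refer to the uniform probability measure.

*Step 1: Martingale increments.* For $x\in[q]^n$, define
$$u_j^x(c)=\mathbb E[f(X)\mid X_{<j}=x_{<j},X_j=c]-\mathbb E[f(X)\mid X_{<j}=x_{<j}],\qquad Q(x)=\sum_j\|u_j^x\|_2^2 .$$
The function $u_j^x$ depends on $x$ only through $x_{<j}$. It has average zero and is bounded by $1$ in absolute value. Moreover, $f(x)-\mathbb Ef(X)=\sum_ju_j^x(x_j)$. We have
$$\mathbb E\sum_j\|u_j^X\|_1\le\mathcal I,\qquad\mathbb EQ(X)\le\tfrac14,\qquad\mathbb EQ(X)^2\le\tfrac18 .\tag{B.3}$$
The first bound holds because $u_j^X(X_j)=\mathbb E[f(X)-f(X^{(j)})\mid X_{\le j}]$. The second holds because $\mathbb EQ(X)=\operatorname{Var}f(X)$. For the third, use
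$$Q(X)^2\le2\sum_j\|u_j^X\|_2^2\sum_{i\ge j}\|u_i^X\|_2^2 .$$
Given $X_{<j}$, the inner sum has expectation $\operatorname{Var}(f(X)\mid X_{<j})\le\frac14$.

*Step 2: The coupling.* Put $\nabla u(c)=u(c)-u(\pi c)$. We define $Y_1,\dots,Y_n$ in order. Once $Y_{<j}$ is known, so are the functions $u_j=u_j^X$ and $w_j=u_j^Y$. Set
$$Y_j=\begin{cases}\pi X_j&\text{if }|\nabla u_j(X_j)|\ge\delta\text{ and }\nabla u_j(X_j)\,\nabla w_j(X_j)>0,\\ X_j&\text{otherwise.}\end{cases}$$
We call the first case a *swap*. Clearly $Y/\pi=X/\pi$.

Let $\mathcal F_j$ be generated by $\pi$ and $X_{\le j}$. The swap condition is unchanged when $X_j$ is replaced by $\pi X_j$. Hence, given $\mathcal F_{j-1}$, the map $X_j\mapsto Y_j$ is a permutation of $[q]$, and $Y_j$ is uniform. It follows that $Y$ is uniform and independent of $\pi$. In particular, (B.3) also holds for $Y$.

Both $u_j(X_j)$ and $w_j(Y_j)$ are martingale differences for $(\mathcal F_j)$. Therefore
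$$\operatorname{Cov}(f(X),f(Y))=\sum_j\mathbb E\,u_j(X_j)w_j(Y_j).$$
Given $\mathcal F_{j-1}$ and $X_j\in\{c,\pi c\}$, the mean of $u_j(X_j)w_j(Y_j)$ is
$$\begin{aligned}S_j(c)&=\tfrac12\big[u_j(c)w_j(c)+u_j(\pi c)w_j(\pi c)\big]&&\text{without a swap,}\\ T_j(c)&=\tfrac12\big[u_j(c)w_j(\pi c)+u_j(\pi c)w_j(c)\big]&&\text{with a swap.}\end{aligned}$$
Note that $S_j-T_j=\frac12\nabla u_j\nabla w_j$. The rule selects the smaller of the two values unless $|\nabla u_j(c)|<\delta$, and in that case it exceeds the smaller by at most $\frac\delta2|\nabla w_j(c)|$. Since $\|\nabla w_j\|_1\le2\|w_j\|_1$, we obtain
$$\operatorname{Cov}(f(X),f(Y))\le\delta\mathcal I+\mathbb E\sum_j\mu_j,\qquad\mu_j=\operatorname{avg}\min\{S_j,T_j\}.\tag{B.4}$$
Call $j$ *light* if $\|u_j\|_1\le\delta$ and $\|w_j\|_1\le\delta$, and *heavy* otherwise.

*Step 3: Light indices.* For a function $u$, let $\underline u(c)$ and $\overline u(c)$ be the smaller and the larger of $|u(c)|$ and $|u(\pi c)|$. In one of $S_j(c)$ and $T_j(c)$, the entry of $u_j$ with larger absolute value multiplies the entry of $w_j$ with smaller absolute value. Hence
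$$\min\{S_j,T_j\}\le\tfrac12\big(\underline u_j\overline w_j+\overline u_j\underline w_j\big).$$
The function $u_j$ is determined by $X$, which is independent of $\pi$. Thus
$$\mathbb E\big[\|\underline u_j\|_2^2\mid X\big]\le\mathbb E\big[\operatorname{avg}_c|u_j(c)||u_j(\pi c)|\,\big|\,X\big]\le\frac q{q-1}\|u_j\|_1^2\le2\|u_j\|_1^2 .$$
Sum this over all $j$ with $\|u_j\|_1\le\delta$, a set that is determined by $X$ and contains the light indices. By (B.3),
$$\mathbb E\sum_{j\text{ light}}\|\underline u_j\|_2^2\le2\delta\mathcal I .$$
Also $\mathbb E\sum_j\|\overline w_j\|_2^2\le2\mathbb EQ(Y)\le\frac12$. Since $Y$ is independent of $\pi$ as well, both bounds remain true with $u$ and $w$ interchanged. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{j\text{ light}}\mu_j\le\sqrt{\delta\mathcal I}.\tag{B.5}$$

*Step 4: Heavy indices.* Here we use
$$\mu_j\le t_j:=\operatorname{avg}T_j=\operatorname{avg}_c\,u_j(c)w_j(\pi c).$$
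Let $\mathcal B$ be the event that $t_j>\tau$ for some $j$. By (B.3), the expected number of heavy indices is at most $2\mathcal I/\delta$. We always have $\sum_j|t_j|\le\frac12(Q(X)+Q(Y))$. Using the first fact outside $\mathcal B$, and the second with the Cauchy–Schwarz inequality on $\mathcal B$, we get
$$\mathbb E\sum_{j\text{ heavy}}\mu_j\le\frac{2\tau\mathcal I}\delta+\sqrt{\mathbb P(\mathcal B)/8}.\tag{B.6}$$

*Step 5: The event $\mathcal B$.* The pair $(X,Y)$ is not independent of $\pi$, but $Y$ differs from $X$ in few places. Indeed, the expected number of swaps is at most
$$\delta^{-2}\,\mathbb E\sum_j\|\nabla u_j\|_2^2\le4\delta^{-2}\,\mathbb EQ(X)\le\delta^{-2}.$$
So there are more than $L$ swaps with probability at most $1/(\delta^2L)\le q^{-3/10}$.

We use the following form of Azuma's inequality (Wormald, 1999, Theorem 2.19). Suppose that a function $G$ of a pairing of $q$ points changes by at most $b$ when two pairs are replaced by two other pairs on the same four points. Then, for a uniform pairing,
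$$\mathbb P(|G-\mathbb EG|\ge z)\le2\exp\big(-z^2/(qb^2)\big).$$

Fix functions $u$ and $w$ on $[q]$ with average zero and absolute value at most $1$. The function $G(\pi)=\operatorname{avg}_c u(c)w(\pi c)$ satisfies the hypothesis with $b=8/q$. Also $|\mathbb EG|=|\operatorname{avg}(uw)|/(q-1)\le\tau/2$ for large $q$. Hence $\mathbb P(G>\tau)\le2\exp(-\tau^2q/256)$.

Condition on $X=x$, which leaves $\pi$ uniform. At most $(nq)^L$ sequences $y$ differ from $x$ in at most $L$ coordinates. Apply the last bound to $(u_j^x,u_j^y)$ for every such $y$ and every $j$. This gives
$$\mathbb P(\mathcal B)\le q^{-3/10}+2n(nq)^L\exp(-q^{3/5}/256)\le2q^{-3/10}$$
for $q\ge q_0$, because $L\ln(nq)=O(q^{1/2}\ln q)$.

Combining (B.4), (B.5) and (B.6),
$$\operatorname{Cov}(f(X),f(Y))\le3q^{-1/10}\mathcal I+q^{-1/20}\sqrt{\mathcal I}+q^{-3/20}\le4(1+\mathcal I)q^{-1/20}.\qquad∎$$

*B.6. Proof of Theorem 3.* Let $F:\Pi_{N,K}\to\{0,1\}$, put $f(x)=F(\xi_x)$, and take $Y$ from Theorem 2. Since $\xi_{Y/\pi}=\xi_{X/\pi}$ and $(Y,\pi)$ has the law of $(X,\pi)$, the triangle inequality gives
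$$\mathbb P\big(f(X)\ne f(Y)\big)\le2\,\mathbb P\big(F(\xi_X)\ne F(\xi_{X/\pi})\big).$$
Also $\mathbb P(f(X)\ne f(X'))=\mathbb P(f(X)\ne f(Y))+2\operatorname{Cov}(f(X),f(Y))$. Hence
$$\mathbb P\big(F(\xi_X)\ne F(\xi_{X'})\big)\le2\,\mathbb P\big(F(\xi_X)\ne F(\xi_{X/\pi})\big)+8\big(1+\operatorname{Inf}(f)\big)q^{-1/20}.\tag{B.7}$$

Because of its constant error term, (B.7) cannot simply be summed over the representation (2.2) of $\psi$. We apply it to a random function instead. Let $\lambda=q^{-1/40}$, let the variables $\nu_A$ be independent Poisson with means $\lambda\gamma_A$, and set
$$F(\xi)=\sum_A\nu_A\mathbf 1_A(\xi)\bmod2 .$$
For fixed $\xi$ and $\eta$, the values $F(\xi)$ and $F(\eta)$ differ exactly when a Poisson variable of mean $\lambda\psi(\xi,\eta)$ is odd. This has probability $\frac12(1-e^{-2\lambda\psi(\xi,\eta)})$, which lies between $\lambda\psi-\lambda^2\psi^2$ and $\lambda\psi$.

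Average (B.7) over $F$, and use $\psi\le\mathcal{VI}$. By Lemma 4(iii), the mean of $\operatorname{Inf}(f)$ is at most $12\lambda m$. With Lemma 4(i), we obtain
$$\lambda\,\mathbb E\psi(\xi_X,\xi_{X'})-4m^2\lambda^2\le2\lambda+8(1+12\lambda m)\lambda^2 .$$
Dividing by $\lambda$ gives $\mathbb E\psi(\xi_X,\xi_{X'})\le2+108m^2\lambda$. ∎

*B.7. The Lower Bound in Theorem 1(a).* We may assume that $\Lambda\ge2$ and $q\ge q_0$, since the remaining cases are covered by enlarging $C$. Suppose that $\mathcal{VI}\le\psi\le D\cdot\mathcal{VI}$, with $\psi$ of $\ell_1$ type. Apply Theorem 3 to $\psi/D$ and use Lemma 4(ii). This gives
$$D\ge\frac{2m-4}{2+108m^22^{-m/40}}\ge m-2-54m^32^{-m/40}.$$
The last term is bounded, and $m>\Lambda-1$. Hence $D\ge\Lambda-C$. ∎

## References

- BRAVERMAN, M., KHOT, S. and MINZER, D. (2021). On rich 2-to-1 games. In *12th Innovations in Theoretical Computer Science Conference*.
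- BRODER, A.Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pp. 21–29. IEEE.
- CHARIKAR, M. (2002). Similarity estimation techniques from rounding algorithms. In *34th ACM Symposium on Theory of Computing*, pp. 380–388.
- DEZA, M. and LAURENT, M. (1997). *Geometry of Cuts and Metrics*. Springer.
- DINUR, I., MOSSEL, E. and REGEV, O. (2009). Conditional hardness for approximate coloring. *SIAM J. Comput.* **39**, 843–873.
- GATES, A.J. (2025). Unifying information-theoretic and pair-counting clustering similarity. arXiv:2511.03000.
- GATES, A.J., WOOD, I.B., HETRICK, W.P. and AHN, Y.-Y. (2019). Element-centric clustering comparison unifies overlaps and hierarchy. *Sci. Rep.* **9**, 8574.
- HARCHAOUI, Z., VALLET, F., LUNG-YUT-FONG, A. and CAPPÉ, O. (2009). A regularized kernel-based approach to unsupervised audio segmentation. In *ICASSP 2009*, pp. 1665–1668. IEEE.
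- HARREMOËS, P. and TOPSØE, F. (2001). Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Trans. Inf. Theory* **47**, 2944–2960.
- HOU, F. (2026). Complete bipartite embeddings, lattice non-embeddability, and non-Euclidean powers of information distance. arXiv:2609.38919.
- HUTTER, M. (2025). Properties of algorithmic information distance. *IEEE Trans. Inf. Theory* **71**, 7540–7554.
- HWANG, N., XU, J., CHATTERJEE, S. and BHATTACHARYYA, S. (2022). The Bethe Hessian and information theoretic approaches for online change-point detection in network data. *Sankhya A* **84**. doi:10.1007/s13171-021-00248-1.
- JAKOBSEN, S.K. (2014). Mutual information matrices are not always positive semidefinite. *IEEE Trans. Inf. Theory* **60**, 2694–2696.
- KHOT, S. and NAOR, A. (2006). Nonembeddability theorems via Fourier analysis. *Math. Ann.* **334**, 821–852.
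- KINDLER, G. and O'DONNELL, R. (2012). Gaussian noise sensitivity and Fourier tails. In *27th IEEE Conference on Computational Complexity*, pp. 137–147.
- LAD, F., SANFILIPPO, G. and AGRÒ, G. (2015). Extropy: complementary dual of entropy. *Stat. Sci.* **30**, 40–58.
- LINIAL, N., LONDON, E. and RABINOVICH, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica* **15**, 215–245.
- MATTESON, D.S. and JAMES, N.A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. *J. Am. Stat. Assoc.* **109**, 334–345.
- MEILĂ, M. (2007). Comparing clusterings—an information based distance. *J. Multivar. Anal.* **98**, 873–895.
- MEILĂ, M. (2012). Local equivalences of distances between clusterings—a geometric perspective. *Mach. Learn.* **86**, 369–389.
- WORMALD, N.C. (1999). Models of random regular graphs. In *Surveys in Combinatorics, 1999*, pp. 239–298. Cambridge University Press.
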